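# Nonparametric Pricing Bandits with Unobserved Demand Shocks: Learning the Shape of the Demand Curve Only Once

Claude

*Autonomous unpublished manuscript*

We determine how much past price experiments are worth after demand changes. A firm posts prices to $T$ consumers and observes only whether they buy. Willingness to pay has an arbitrary unknown distribution, which unobserved shocks shift and rescale at unknown dates. With $S$ seasons, we show that the minimax regret is $T^{2/3}+\sqrt{ST}$ up to logarithmic factors, whereas relearning demand each season costs $S^{1/3}T^{2/3}$. Under gradual drift of total size $B\ge1$, the rate is $B^{1/3}T^{2/3}$, the same as if the shape of demand were known. One algorithm attains both rates knowing only $T$, with no assumption of continuity or unimodality. We also find the minimax rates when shocks may deform demand in any way that keeps the curves from crossing. In that case the cost of learning shapes stops growing at $T^{3/4}$, however many seasons there are.

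*Key words:* Multi-armed Bandits, Pricing, Time-varying Demand, Monotonicity, Minimax Regret

## 1. Introduction

This paper develops a pricing method that carries nonparametric knowledge of demand across unobserved shocks. We prove that no method does so more efficiently, up to logarithmic factors.

A manager who has spent months learning a demand curve faces a dilemma when the market moves. The old data are now biased, and new data are expensive. Weaver et al. (2025) examine this dilemma by simulation (their Appendix EC.5.3). They shift the willingness-to-pay (WTP) distribution every $Q$ consumers and compare keeping all data with resetting. Either choice can win, and exploiting monotonicity makes resetting cheaper. Their analysis leaves open how much of the cost of learning must be paid again after each shock.

We show that the nonparametric part of the cost needs to be paid only once. Monotonicity creates an *informational externality*, in the sense of Weaver et al., that operates across seasons as well as across prices. Table 1 summarizes the results.

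**Table 1. Minimax Regret, up to Logarithmic Factors**

| Shocks | At most $S$ seasons, $1\le S\le T$ | Drift at most $B$, $1\le B\le T$ |
|---|---|---|
| Location–scale (new) | $T^{2/3}+\sqrt{ST}$ | $B^{1/3}T^{2/3}$ |
| Non-crossing (new) | $\min\{S^{1/3}T^{2/3},\,T^{3/4}\}+\sqrt{ST}$ | $T^{3/4}+B^{1/3}T^{2/3}$ |
| Unrestricted (baseline) | $S^{1/3}T^{2/3}$ | $B^{1/4}T^{3/4}$ |

There are three contributions. First, for location–scale shocks, the cost of learning the shape and the cost of tracking the shocks add. Up to $T^{1/3}$ shocks, or any bounded amount of drift, leave the stationary rate $T^{2/3}$ unchanged. Beyond that point, a firm that knew the shape and the shock dates would do essentially no better in the worst case.

Second, a similar conclusion holds with no parametric model of the shocks. It suffices that any two seasons can be ranked by strength of demand. No demand curve needs to occur twice.

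Third, the method never estimates a shock, a shock date, or a demand curve. It learns which *purchase rates* tend to improve on the current price. It turns a purchase rate into a price by dividing a profit target by that rate.

## 2. Literature Review

**Demand Learning.** For a fixed, arbitrary WTP distribution, the minimax regret is of order $T^{2/3}$ up to logarithms (Kleinberg and Leighton 2003). For changing demand, sharp rates are available in parametric models (Keskin and Zeevi 2017, Jiang and Zhao 2026). They are also available when valuations move but have no idiosyncratic noise (Paes Leme et al. 2021, Feng and Rezaeimoghadam 2026).

Contextual pricing allows an unknown noise distribution, but its shifts are functions of *observed* covariates (Tullii et al. 2024, Xu and Wang 2026). Gafni et al. (2026) study data reuse when parameter values recur. Here the distribution is arbitrary, and the shocks are unobserved and need not recur.

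**Multi-armed Bandits.** With a fixed number of arms, the optimal non-stationary rates are $\sqrt{ST}$ and $B^{1/3}T^{2/3}$ (Auer et al. 2002, Besbes et al. 2014). With a continuum of arms and Lipschitz rewards, they are $S^{1/3}T^{2/3}$ and $B^{1/4}T^{3/4}$ (Nguyen et al. 2025). In these results $B$ is the variation of mean rewards. Restricting changes to translations does not help in Lipschitz bandits, since the standard hard instances are translates of one bump. We know of no earlier improvement on these continuum rates for either of our two classes with arbitrary WTP distributions.

**Sources of the Method.** Random re-exploration at many scales comes from Auer et al. (2019) and Wei and Luo (2021). Our weight update is a variant of Exp3 (Auer et al. 2002). Giving control to the largest promise, and holding it accountable, resembles the auctions of Oesterheld et al. (2023). Profit as a function of the purchase rate, and its concave envelope, are classical (Myerson 1981, Bulow and Roberts 1989). The new elements are the short-list property in Proposition 2 and its conversion into a dynamic regret bound.

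## 3. Pricing Problem and Simple Example

### 3.1. Pricing Problem

Consumers $t=1,\dots,T$, with $T\ge16$, have independent valuations $V_t\in[0,1]$. The demand curves $D_t(p)=\Pr(V_t\ge p)$ are fixed in advance and unknown. The firm posts $p_t\in[0,1]$, observes $Y_t=\mathbf 1\{V_t\ge p_t\}$, and earns $p_tY_t$. Write $\pi_t(p)=pD_t(p)$ and $\pi_t^*=\max_p\pi_t(p)$. The maximum exists because $D_t$ is nonincreasing and left-continuous.

We consider two classes of demand sequences.

- **Location–scale.** $V_t$ is distributed as $a_t+b_tZ$ with $b_t>0$. The distribution of $Z$ and all $a_t,b_t$ are unknown.
- **Non-crossing.** For every $t$ and $u$, either $D_t\le D_u$ at all prices or $D_u\le D_t$ at all prices.

Horizontal shifts belong to both classes. Both classes allow atoms, left-digit discontinuities, and any number of local profit maxima.

### 3.2. Simple Example

Suppose half of the consumers have valuation $0.2+a$ and half have valuation $0.6+a$, where $a\in[0,0.4]$ is unobserved. The optimal price is $0.6+a$ when $a<0.2$ and $0.2+a$ when $a>0.2$. Remembering a good price is of little use.

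However, only two purchase rates are ever optimal, $1/2$ and $1$. Whenever some price earns at least $r$, one of the prices $2r$ and $r$ does too. A firm that remembers these two rates can test any profit target without knowing $a$. In general there may be a continuum of relevant rates, and they must be learned while demand moves.

## 4. Model Preliminaries

### 4.1. Purchase Rates

For $q\in(0,1]$, define the inverse demand $P_t(q)=\max\{p\in[0,1]:D_t(p)\ge q\}$. Thus $D_t(p)\ge q$ if and only if $p\le P_t(q)$. Let $R_t(q)=qP_t(q)$ and $R_t(0)=0$.

An *$\eta$-block* is an interval of consumers on which $\|P_t-P_u\|_\infty\le\eta$ for all $t,u$.

**Proposition 1.**

(a) $\pi_t^*=\max_qR_t(q)$.

(b) *If $R_t(q)\ge r>0$, then $r/q\le1$ and $\pi_t(r/q)\ge r$.*

(c) *If $0<q'\le q\le q'+\eta$, then $R_t(q')\ge R_t(q)-\eta$.*

(d) *If $t,u$ lie in one $\eta$-block, then $\|R_t-R_u\|_\infty\le\eta$, $|\pi_t^*-\pi_u^*|\le\eta$, and $\pi_t(p-\eta)\ge\pi_u(p)-\eta$ for $p\in[\eta,1]$.*

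*Proof.* Part (a) follows from $R_t(q)\le\pi_t(P_t(q))$ and $\pi_t(p)\le R_t(D_t(p))$. In (b), $r/q\le P_t(q)$, so $D_t(r/q)\ge q$. Part (c) holds because $P_t$ is nonincreasing and at most 1. The first two claims of (d) are immediate. For the last, if $q=D_u(p)>0$, then $p-\eta\le P_u(q)-\eta\le P_t(q)$, so $D_t(p-\eta)\ge q$. □

### 4.2. Performance Metrics

Regret is measured against a firm that knows every demand curve:
$$\mathrm{Regret}=\sum_{t=1}^T\mathbb E[\pi_t^*-\pi_t(p_t)].$$
A sequence has at most $S$ *seasons* if $D_{t+1}\ne D_t$ at most $S-1$ times. It has *drift* at most $B$ if $\sum_t\|P_{t+1}-P_t\|_\infty\le B$. For horizontal shifts, the drift is $\sum_t|a_{t+1}-a_t|$.

One quantity handles both notions. Let $S(\eta)$ be the least number of $\eta$-blocks that partition $\{1,\dots,T\}$, and set
$$\Phi=\min_{\eta>0}\{\eta T+S(\eta)/\eta\}.$$
The minimum is attained because $S(\cdot)$ is nonincreasing and right-continuous. A greedy partition gives $S(\eta)\le\min\{S,1+B/\eta\}$. Taking $\eta=\sqrt{S/T}$ or $\eta=(B/T)^{1/3}$ yields
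$$\Phi\le2\sqrt{ST},\qquad \Phi\le3B^{1/3}T^{2/3}\quad(B\ge1).\tag{1}$$

Throughout, $L=\lceil\log_2T\rceil$. The letters $c,C,C_1,C_2$ denote positive absolute constants, and $\tilde O$ hides powers of $L$.

### 4.3. Baseline Policies

With $K$ arms, tuned Exp3.S has regret $O(\sqrt{KsT\log(KT)})$ against any arm sequence with at most $s$ constant pieces (Auer et al. 2002). On a price grid of mesh $\eta$, Proposition 1 then gives regret $\tilde O(\eta T+\sqrt{S(\eta)T/\eta})$. Optimizing $\eta$ gives the upper bounds in the last row of Table 1.

A *resetting* policy discards all its data every $Q$ consumers.

## 5. Informational Externalities Across Seasons

The algorithm runs in epochs. Each epoch has an accuracy $\varepsilon$, which is a power of two. Its *scales* are the powers of two $\Delta\in[\varepsilon,1/16]$. For each scale, set
$$\lambda_\Delta=\frac{\varepsilon\Delta}{32L},\qquad n_\Delta=\frac L{\Delta^2},\qquad \mathcal Q_\Delta=\{\Delta,2\Delta,3\Delta,\dots,1\}.$$

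### 5.1. Tracking the Level of Demand

An *offer* consists of a price $p$, a promised profit per consumer $\rho$, and a scale $\Delta$. Its *shortfall* is the sum of $\rho-pY_t$ over the consumers it has served. It is withdrawn when its shortfall exceeds $L/\Delta$.

Offers are kept on a stack, and the top offer serves the consumer. The bottom offer has price 1 and promise 0, and is never withdrawn. Every other offer is either a *trial*, which tests a higher promise, or an *incumbent*, which results from a successful trial.

### 5.2. Remembering the Shape of Demand

Each trial needs a purchase rate, which is supplied by one of many small *learners*. Each learner belongs to one scale and holds a set of rates. When the top offer has price $p$ and promise $\rho$, define its conservative purchase rate at scale $\Delta$ as
$$x=\min\{1,(\rho-80\Delta)^+/p\}.$$
The following learners of scale $\Delta$ are then *eligible*.

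- For each power of two $w\in[\Delta,1/2]$, the *window learner* $(w,k)$ with $k=\lfloor x/w\rfloor$. It holds the rates $\mathcal Q_\Delta\cap[(k-4)w,(k+5)w]$.
- The *level learner* with index $\lfloor\rho/\Delta\rfloor$. It holds all of $\mathcal Q_\Delta$.

At most $2L$ learners are eligible. A learner with $K$ rates keeps weights $W(q)$, initially 1, and draws rate $q$ with probability
$$\sigma(q)=\frac{W(q)}{2\sum_{q'}W(q')}+\frac1{2K}.$$
If the resulting trial is later *credited*, $W(q)$ is multiplied by $1+1/(2K\sigma(q))$. Otherwise the weights do not change.

Call $(t,p,\rho)$, with $p\in(0,1]$ and $\rho\ge0$, a *$\Delta$-critical state* if
$$10\Delta\le\pi_t^*-\rho<20\Delta\quad\text{and}\quad\pi_t(p)\ge\rho-80\Delta.$$
In such a state the promise is roughly kept, but can be improved by a multiple of $\Delta$. Define
$$\kappa(\eta)=\begin{cases}1&\text{for location–scale sequences},\\ \min\{S(\eta),1/\eta\}&\text{for non-crossing sequences.}\end{cases}$$

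**Proposition 2 (Short Lists).** *Fix a demand sequence in either class and a scale $\Delta$. There is a collection of learners, holding at most $12L\kappa(\Delta)/\Delta$ rates in total, and for each of them a list of at most $1200$ of its rates, with the following property. In every $\Delta$-critical state $(t,p,\rho)$, some eligible learner in the collection has on its list a rate $q$ with $R_t(q)\ge\rho+8\Delta$.*

The derivation is in Appendix EC.1. The algorithm does not know the lists. What matters is that the same lists work in every season.

### 5.3. The Algorithm

**Algorithm 1.** The inputs are $T$ and a power of two $\varepsilon_0\in[1/T,1]$. Start with $\varepsilon=\varepsilon_0$ and only the bottom offer. For each consumer $t$:

1. Let $\bar p_t$ and $\rho_t$ be the price and promise of the top offer.
2. Independently draw $\xi_t$, equal to each scale $\Delta$ with probability $\lambda_\Delta$ and to "none" otherwise.
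3. If $\xi_t=\Delta$ and $\rho_t\le1$, *launch* a trial as follows.
   - Remove any trial of scale $\Delta$ from the stack, without credit.
   - Choose uniformly a learner of scale $\Delta$ that is eligible for $(\bar p_t,\rho_t)$, and let it draw $q$.
   - Push a trial with scale $\Delta$, price $\min\{1,(\rho_t+7\Delta)/q\}$, and promise $\rho_t+6\Delta$.
4. Post the price of the offer now on top. Update its shortfall, and withdraw it if the shortfall exceeds its limit.
5. If that offer $(p,\rho,\Delta)$ is a trial, was not withdrawn, and has now served $n_\Delta$ consumers, *promote* it as follows.
   - Credit and remove every trial on the stack, including this one.
   - Push an incumbent $(p-\Delta,\rho-5\Delta,\Delta)$ with zero shortfall.
6. If the epoch has had $\lceil\varepsilon^2T\rceil$ promotions, double $\varepsilon$ and start a new epoch with a fresh stack and fresh learners.

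All prices are positive, since a trial's price is at least $7\Delta$. An epoch with $\varepsilon>1/16$ has no scales and lasts until $T$, so there are at most $L+1$ epochs.

## 6. Analysis and Results

### 6.1. Main Results

**Theorem 1.** *For every location–scale or non-crossing demand sequence, Algorithm 1 satisfies*
$$\mathrm{Regret}\le CL^6\left(\varepsilon_0T+\frac{\kappa(\varepsilon_0)}{\varepsilon_0^2}+\Phi\right).$$

For location–scale shocks, $\varepsilon_0\asymp T^{-1/3}$ gives $\tilde O(T^{2/3}+\Phi)$. For non-crossing shocks, $\varepsilon_0\asymp T^{-1/4}$ gives $\tilde O(T^{3/4}+\Phi)$. Neither choice uses $S$ or $B$. If $S$ is known, $\varepsilon_0\asymp(S/T)^{1/3}$ gives $\tilde O(S^{1/3}T^{2/3})$ for non-crossing shocks. By (1), these are the upper bounds in the first two rows of Table 1.

**Theorem 2.**

(a) *For each entry of Table 1, every policy has regret at least $c$ times that entry on some sequence in the corresponding class. This holds even if the firm is told the dates on which demand may change.*

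(b) *The lower bounds $c\sqrt{ST}$ and $cB^{1/3}T^{2/3}$ hold already for horizontal shifts of one known demand curve.*

(c) *Every policy that resets each $Q\le T$ consumers has regret at least $cTQ^{-1/3}$ on some constant demand sequence.*

The proofs are in Appendices EC.2 and EC.3.

### 6.2. Mechanism

Offers keep their promises up to a bounded shortfall. Regret is therefore essentially the total gap between the optimal profit and the top promise.

Two inequalities control this gap. By Proposition 2, a persistent gap produces many promotions, after a one-time cost of learning the lists. Conversely, each promotion raises the promise for the rest of the season, so a season has room for only a few promotions near the optimum. Together these bound the gap. They also make the number of promotions an observable proxy for regret, which Step 6 uses to adapt to $S$ and $B$.

### 6.3. Resetting Versus Retaining Data

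Consider $S$ seasons of $Q$ consumers under location–scale shocks. In the worst case, resetting loses order $Q^{2/3}$ in every season, whichever learning algorithm is restarted. The average loss per season of Algorithm 1 is
$$\tilde O\big(\sqrt Q+Q^{2/3}S^{-1/3}\big).$$
After about $\sqrt Q$ seasons, this matches the worst-case loss of a firm that knew the shape from the start. The advantage over resetting concerns difficult shapes. For a smooth profit curve with a unique nondegenerate maximum, $\tilde O(\sqrt Q)$ is already attainable within one season (Kleinberg and Leighton 2003).

## 7. Conclusion and Future Research

Past experiments keep their value after unobserved shocks, provided the shocks preserve either the shape of the WTP distribution or the ordering of demand curves. The firm can capture that value by remembering purchase rates and tracking a profit target.

The results concern rates. The constants and logarithmic factors are large, and we have not evaluated the algorithm empirically. It remains open whether a posterior sampling rule attains the same rates, and whether one tuning can be optimal for both classes at once. Shocks that respond to the firm's prices are also outside our model.

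# Electronic Companion Supplement

## EC.1 Derivation of Proposition 2

Fix a maximizer $q_t^*$ of $R_t$ for each $t$. Let $\hat q_t$ be $q_t^*$ rounded down to a multiple of $\Delta$. If $t$ occurs in a critical state, then $q_t^*\ge\pi_t^*\ge10\Delta$, so $\hat q_t\in\mathcal Q_\Delta$.

**Location–scale sequences.** Take the collection of all window learners. Each rate lies in at most 10 windows of each width, so they hold at most $10L/\Delta$ rates in total.

We have $R_t(q)=a_tq+b_tR(q)$ for a fixed bounded function $R$. Let $\bar R$ be the least concave majorant of $R$ on $[0,1]$. Then $\bar R_t(q)=a_tq+b_t\bar R(q)$ is the least concave majorant of $R_t$, so $R_t\le\bar R_t\le\pi_t^*$.

In a critical state, $x=(\rho-80\Delta)^+/p\le D_t(p)$. Hence
$$R_t(x)\ge xp\ge\rho-80\Delta\ge\pi_t^*-100\Delta.\tag{EC.1}$$

*Case 1: $|q_t^*-x|<2\Delta$.* A learner of width $\Delta$ holds at most 10 rates, and we put all of them on its list. The eligible learner of this width holds $\hat q_t$. By Proposition 1(c), $R_t(\hat q_t)\ge\pi_t^*-\Delta\ge\rho+8\Delta$.

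*Case 2: $|q_t^*-x|\ge2\Delta$.* Choose the width $w$ with $2w\le|q_t^*-x|<4w$, and let $k=\lfloor x/w\rfloor$. There are two possibilities.

- If $q_t^*>x$, then $q_t^*\in[(k+2)w,(k+5)w]$. Set $J=[(k+1)w,(k+2)w]$.
- If $q_t^*<x$, then $q_t^*\in[(k-4)w,(k-1)w]$. Set $J=[(k-1)w,kw]$.

In both, $J$ lies between $x$ and $q_t^*$. By (EC.1) and concavity, $\bar R_t$ takes values in $[\pi_t^*-100\Delta,\pi_t^*]$ on $J$. Let $\ell$ be the slope of the chord of $\bar R$ over $J$. The chord of $\bar R_t$ has slope $s_t=a_t+b_t\ell$. With $h(q)=R(q)-\ell q$, we obtain
$$R_t(q)=s_tq+b_th(q),\qquad |s_t|\le100\Delta/w.\tag{EC.2}$$

Cut each of the two possible ranges of $q_t^*$ into 600 pieces of length $w/200$. Group the critical states of Case 2 by $w$, $k$, and the piece containing $q_t^*$. States in one group share $J$, and hence $h$. In each nonempty group, choose a state whose date $u$ has the largest $b_u$, and put $\hat q_u$ on the list of learner $(w,k)$. That learner holds $\hat q_u$, because the endpoints of its window are multiples of $\Delta$. Each list has at most 1200 entries.

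Let $(t,p,\rho)$ be in the same group as $u$. Optimality of $q_u^*$ and (EC.2) give
$$b_u\,[h(q_t^*)-h(q_u^*)]\le s_u(q_u^*-q_t^*)\le\Delta/2.$$
Since $0<b_t\le b_u$, we also have $b_t[h(q_t^*)-h(q_u^*)]\le\Delta/2$. Adding $s_t(q_t^*-q_u^*)\le\Delta/2$ gives $R_t(q_u^*)\ge\pi_t^*-\Delta$. By Proposition 1(c), $R_t(\hat q_u)\ge\pi_t^*-2\Delta\ge\rho+8\Delta$.

**Non-crossing sequences.** Take the level learners whose indices occur in critical states. There are at most $1/\Delta$ such indices. Within one $\Delta$-block, critical promises lie in an interval of length $11\Delta$, so there are also at most $12S(\Delta)$. Each of these learners holds $1/\Delta$ rates.

For each index, choose a critical state $(u,p',\rho')$ with that index whose demand curve is lowest, and list only $\hat q_u$. Any critical state $(t,p,\rho)$ with the same index has $R_t\ge R_u$ and $\rho'\ge\rho-\Delta$. Therefore
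$$R_t(\hat q_u)\ge\pi_u^*-\Delta\ge\rho'+9\Delta\ge\rho+8\Delta.\qquad\square$$

## EC.2 Regret Bounds

Fix an epoch with accuracy $\varepsilon$, and condition on the history at its start. Sums over $t$ run over this epoch. Whether $t$ belongs to the epoch is determined before round $t$. For each scale $\Delta$, fix a partition of $\{1,\dots,T\}$ into $S(\Delta)$ $\Delta$-blocks.

Let $N$ be the number of promotions in the epoch, and set
$$g_t=(\pi_t^*-\rho_t)^+,\qquad \Gamma=\mathbb E\sum_tg_t,\qquad \Psi=\Phi+\kappa(\varepsilon_0)/\varepsilon_0^2.$$
Since $\kappa$ is nonincreasing, $\kappa(\varepsilon)/\varepsilon^2\le\Psi$. Comparing $\Delta$ and $\varepsilon$ with the minimizer $\eta$ in the definition of $\Phi$, which satisfies $\eta\le\Phi/T$, gives
$$\min\{\Delta T,S(\Delta)/\Delta\}\le\Phi,\qquad S(\varepsilon)\le\varepsilon\Phi\ \text{ whenever }\varepsilon T\ge\Phi.\tag{EC.3}$$

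We use two properties of the stack. It contains at most one trial of each scale, and promises are nondecreasing from bottom to top. A launch clearly preserves the ordering. If a trial launched at $s$ is promoted, no other promotion has occurred since $s$. All remaining incumbents were therefore present at $s$ and promise at most $\rho_s$, while the new incumbent promises $\rho_s+\Delta$.

Call round $t$ *overpromised* if $\rho_t-\pi_t(\bar p_t)>4g_t$.

**Lemma EC.1.** *The expected regret of the epoch is at most $\Gamma+L\varepsilon T$. Overpromised rounds contribute at most $(\Gamma+L\varepsilon T)/2$ to $\Gamma$.*

*Proof.* Let $\rho_t'\ge\rho_t$ be the promise of the offer that serves consumer $t$. Promises never exceed 2, so an offer of scale $\Delta$ ends with shortfall at most $L/\Delta+2\le2L/\Delta$. The bottom offer has nonpositive shortfall. Each launch leads to at most two offers. Summing shortfalls gives
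$$\mathbb E\sum_t[\rho_t'-\pi_t(p_t)]\le T\sum_\Delta\lambda_\Delta\frac{4L}\Delta\le L\varepsilon T.$$
Since $\pi_t^*-\rho_t'\le g_t$, the first claim follows.

Next, $(\pi_t(p_t)-\rho_t')^+\le g_t$, so $\mathbb E\sum_t(\rho_t'-\pi_t(p_t))^+\le\Gamma+L\varepsilon T$. With conditional probability at least $1/2$ there is no launch at $t$, and then $(p_t,\rho_t')=(\bar p_t,\rho_t)$. Hence
$$\mathbb E\sum_t(\rho_t-\pi_t(\bar p_t))^+\le2(\Gamma+L\varepsilon T).$$
Dividing by 4 gives the second claim. □

Call an offer with price $p$ and scale $\Delta$ *typical* if, for every $j$, the sum of $\pi_t(p)-pY_t$ over the first $j$ consumers it serves has absolute value at most $j\Delta+L/\Delta$.

**Lemma EC.2.** *Given the history at its creation, an offer is typical with probability at least $1-2T^{-8}$. A typical offer with promise $\rho$ is not withdrawn for shortfall as long as $\pi_t(p)\ge\rho+\Delta$ for every consumer it has served.*

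*Proof.* Let $X$ be the running sum and $j$ the running count of consumers served. By Hoeffding's lemma, $\exp(\pm8\Delta X-8\Delta^2j)$ are nonnegative supermartingales. By Ville's inequality, each reaches $e^{8L}$ with probability at most $T^{-8}$. For the second claim, the shortfall is at most $-j\Delta+(j\Delta+L/\Delta)=L/\Delta$. □

Call round $t$ *$\Delta$-useful* if $(t,\bar p_t,\rho_t)$ is $\Delta$-critical and $t$ is not among the last $2n_\Delta$ rounds of its $\Delta$-block.

**Lemma EC.3.** *Suppose a trial of scale $\Delta$ is launched in a $\Delta$-useful round $t$, with a rate $q$ such that $R_t(q)\ge\rho_t+8\Delta$. Given the history through its launch, it is credited with probability at least $1/2$.*

*Proof.* Write $n=n_\Delta$ and $I=\{t,\dots,t+2n-1\}$. For $u\in I$, Proposition 1(d) gives $R_u(q)\ge\rho_t+7\Delta$. By Proposition 1(b), the trial's expected profit at $u$ is at least its promise plus $\Delta$.

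Regard the variables $\xi_u$ as drawn for all $u\in I$, even if the epoch ends earlier, and put $n_{\text{none}}=0$. Exclude three events.

1. Some $u\in I\setminus\{t\}$ has $\xi_u=\Delta$. This has probability at most $2n\lambda_\Delta\le1/16$.
2. $\sum_{u\in I\setminus\{t\}}n_{\xi_u}>n$. The sum has mean at most $2n\sum_{\Delta'}\varepsilon/(32\Delta')\le n/8$, so this has probability at most $1/8$.
3. The trial is not typical.

Their total probability is less than $1/2$. Outside them, only a promotion can remove the trial during $I$, and any promotion credits it.

Suppose no promotion occurs during $I$. Then the epoch continues, and only later trials can lie above this one. They serve at most $n$ consumers in $I$. Our trial therefore serves $n$ consumers and is promoted, a contradiction. □

**Lemma EC.4.** *Suppose a learner with $K$ rates receives $G$ credits. For each of its rates $q$, the sum of $1/\sigma(q)$ over its credited trials with rate $q$ is at most $4G+4K\ln K$.*

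*Proof.* There is at most one trial per scale on the stack, so the weights do not change between a draw and its credit. Put $z=1/(2K\sigma(q))\le1$. A credit to $q$ raises $\ln W(q)$ by $\ln(1+z)\ge z/2$. It multiplies the total weight by at most $1+2\sigma(q)z=1+1/K$, and the same holds for a credit to any other rate. Hence
$$\sum\frac1{4K\sigma(q)}\le\ln W(q)\le\ln K+G/K.\qquad\square$$

**Lemma EC.5 (Gaps Produce Promotions).** *For some $C_1\ge1$,*
$$\Gamma\le C_1\big(L^3\,\mathbb E[N]/\varepsilon+L\varepsilon T+L^5\Psi\big).$$

*Proof.* Let $U_\Delta$ count the $\Delta$-useful rounds. In each such round $\rho_t\le1$, and Proposition 2 supplies an eligible learner and a listed rate $q_t$. Choose them as functions of the history before round $t$.

Let $H_t=1/\sigma(q_t)$ if this learner launches a trial with rate $q_t$ at $t$ and the trial is later credited. Let $H_t=0$ otherwise, including in rounds that are not $\Delta$-useful. By Lemma EC.3, in a useful round $H_t$ has conditional mean at least
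$$\lambda_\Delta\cdot\frac1{2L}\cdot\frac12=\frac{\varepsilon\Delta}{128L^2}.$$

Each promotion credits at most one trial of scale $\Delta$, so the learners of this scale receive at most $N$ credits in total. Sum Lemma EC.4 over all listed rates and use $\ln K\le L$. On every sample path,
$$\sum_tH_t\le4800\big(N+12L^2\kappa(\varepsilon)/\varepsilon\big).$$
Taking expectations gives
$$\Delta\,\mathbb E[U_\Delta]\le C\big(L^2\,\mathbb E[N]/\varepsilon+L^4\Psi\big).\tag{EC.4}$$

Now split $\Gamma$. Rounds with $g_t<10\varepsilon$ contribute at most $10\varepsilon T$. Overpromised rounds are covered by Lemma EC.1. Every other round has a scale with $10\Delta\le g_t<20\Delta$, and its state is $\Delta$-critical.

At scale $\Delta$, the critical rounds that are not useful contribute at most $20\Delta\min\{T,2n_\Delta S(\Delta)\}\le40L\Phi$, by (EC.3). There are at most $L$ scales, so
$$\Gamma\le10\varepsilon T+\tfrac12(\Gamma+L\varepsilon T)+40L^2\Phi+\sum_\Delta20\Delta\,\mathbb E[U_\Delta].$$
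Insert (EC.4) and rearrange. □

**Lemma EC.6 (Promotions Are Scarce).** *For every $M\ge1$,*
$$\mathbb E[N]\le(M+3)LS(\varepsilon)+\frac{\varepsilon\Gamma}{16LM}+1.$$

*Proof.* At most $2T$ offers are created, and $N\le T$. The event that some offer is atypical therefore contributes at most 1 to $\mathbb E[N]$. For the pathwise counts below, assume all offers are typical.

Fix $\Delta$. Promoted trials have disjoint lifetimes, because each promotion removes all trials. Hence at most $S(\Delta)$ promoted trials of scale $\Delta$ have lifetimes meeting more than one $\Delta$-block.

Consider a trial of scale $\Delta$ and price $p$ that is launched at $s$ and promoted within the same $\Delta$-block $I$. Its shortfall is at most $L/\Delta=n_\Delta\Delta$, so its average realized profit is at least $\rho_s+5\Delta$. By typicality, $\pi_u(p)\ge\rho_s+3\Delta$ for some $u\in I$. Proposition 1(d) then gives
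$$\pi_t(p-\Delta)\ge\rho_s+2\Delta\quad\text{for all }t\in I.$$
The new incumbent promises $\rho_s+\Delta$. By Lemma EC.2 it remains on the stack until $I$ or the epoch ends. Thus every later launch at $s'\in I$ has $\rho_{s'}\ge\rho_s+\Delta$.

Put $\pi_I^*=\max_{t\in I}\pi_t^*$. The trial just considered has $\rho_s\le\pi_I^*$. If also $g_s<M\Delta$, then $\rho_s>\pi_I^*-(M+1)\Delta$. So each block contains at most $M+2$ such promotions.

Every promotion not yet counted comes from a launch with $g_s\ge M\Delta$. Over all scales, the expected number of these launches is at most
$$\mathbb E\sum_t\ \sum_{\Delta\le g_t/M}\frac{\varepsilon\Delta}{32L}\le\frac{\varepsilon\Gamma}{16LM}.$$
Sum the earlier counts over scales and use $S(\Delta)\le S(\varepsilon)$. □

**Proof of Theorem 1.** Every epoch has $N\le\varepsilon^2T+1$, and $1/\varepsilon\le\Psi$. Lemmas EC.1 and EC.5 therefore bound its conditional expected regret by
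$$C(L^3\varepsilon T+L^5\Psi).\tag{EC.5}$$

It remains to show that $\varepsilon$ rarely becomes large. Suppose $\varepsilon T\ge\Phi$, so that $1\le S(\varepsilon)\le\varepsilon\Psi$ by (EC.3). Apply Lemma EC.6 with $M=C_1L^2$ and insert Lemma EC.5:
$$\mathbb E[N]\le\tfrac1{16}\mathbb E[N]+\tfrac1{16}\varepsilon^2T+CL^3\varepsilon\Psi.$$
Thus $\mathbb E[N]\le\varepsilon^2T/8+C_2L^3\varepsilon\Psi$ for some $C_2\ge1$.

If $\varepsilon T\ge8C_2L^3\Psi$, Markov's inequality shows that the epoch is followed by another with conditional probability at most $1/4$. Since $\varepsilon$ only doubles, summing two geometric series gives
$$\mathbb E\sum_{\text{epochs}}\varepsilon T\le C(\varepsilon_0T+L^3\Psi).$$
Summing (EC.5) over the at most $L+1$ epochs completes the proof. □

## EC.3 Lower Bounds

The first construction is the perturbed equal-revenue curve of Kleinberg and Leighton (2003). Given $n\ge1$, let $K=\lceil4n^{1/3}\rceil$, $\delta=1/(2K)$, and $x_k=1/2+k\delta$. For $y>0$, let $D^y(p)=\min\{1,y/p\}$ on $[0,1]$, with $D^y(0)=1$. For $y\in[1/8,1/4]$ and $1\le k\le K$, let $D^{y,k}$ equal $y/x_{k-1}$ on $I_k=(x_{k-1},x_k]$ and $D^y$ elsewhere. All of these are valid demand curves.

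**Lemma EC.7.** *If $k$ is uniform, every policy has expected regret at least $n^{2/3}/160$ over $n$ consumers with demand $D^{y,k}$.*

*Proof.* Price $x_k$ earns at least $y+\delta/8$, while prices outside $I_k$ earn at most $y$. On $I_k$, the curves $D^y$ and $D^{y,k}$ lie in $[1/8,1/2]$ and differ by at most $\delta$. The Kullback–Leibler divergence of one purchase decision there is at most $10\delta^2$.

Let $N_k$ count the prices posted in $I_k$, and let $\mathbb E_0$ refer to demand $D^y$. The chain rule and Pinsker's inequality give
$$\mathbb E_k[N_k]\le\mathbb E_0[N_k]+n\sqrt{5\delta^2\,\mathbb E_0[N_k]}.$$
The average over $k$ is at most $n/K+n\sqrt{5\delta^2n/K}\le n/2$. Regret is therefore at least $n\delta/16\ge n^{2/3}/160$. □

For the second construction, let $F(z)=\cos^2\alpha(z)$. Here $\alpha$ interpolates linearly between the points $(0,0)$, $(0.1,\pi/4)$, $(0.6,\pi/4)$, $(0.7,\pi/2)$, and is constant outside $[0,0.7]$. It is 8-Lipschitz.

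**Lemma EC.8.** *Let $\theta=1/(16\sqrt n)$, and let $a$ be uniform on $\{0,\theta\}$. Every policy has expected regret at least $\sqrt n/256$ over $n$ consumers with demand $F(p-a)$.*

*Proof.* Write $z=p-a$, and measure losses relative to the price $0.6+a$.

- For $z\le0.1$ or $z\ge0.7$, the loss exceeds $0.16$.
- For $z\in[0.1,0.6]$, the loss is $(0.6-z)/2$.
- For $z=0.6+d$ with $0\le d\le0.1$, we have $F(z)=(1-\sin5\pi d)/2\le1/2-5d$, so the loss is at least $2.5d$.

Hence a price at distance at least $\theta/2$ from $0.6+a$ loses at least $\theta/4$.

At any price, the Hellinger affinity between the two purchase distributions is $\cos(\alpha(p)-\alpha(p-\theta))\ge1-32\theta^2$. By induction over consumers, the affinity between the laws of the full histories is at least $(1-32\theta^2)^n\ge7/8$. Their total variation distance is thus at most $\sqrt{1-(7/8)^2}<1/2$.

In each round, the price therefore lies on the wrong side of $0.6+\theta/2$ with probability at least $1/4$. Regret is at least $n\theta/16$. □

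**Proof of Theorem 2.** Divide the horizon into $m\le T$ announced seasons of length $n=\lfloor T/m\rfloor\ge T/(2m)$, appending leftover consumers to the last. Draw the hidden parameter independently in each season. Past data are independent of the current parameter, so the lemmas apply season by season. Lemma EC.7 gives total regret at least $cm^{1/3}T^{2/3}$, and Lemma EC.8 gives at least $c\sqrt{mT}$. In each case some deterministic sequence attains the average.

*Horizontal shifts of a known curve.* Use Lemma EC.8 with $m=S$ or $m=\lfloor B^{2/3}T^{1/3}\rfloor$. In the second case the drift is at most $m\theta\le B$. This proves (b). These sequences belong to all three classes.

*Location–scale shocks.* Lemma EC.7 with $m=1$ supplies the remaining term $T^{2/3}$.

*Non-crossing shocks.* Take $m\le T^{1/4}/2$. Since $\delta\le(2m/T)^{1/3}/8$, we have $m\delta\le1/16$. In season $i$, use Lemma EC.7 with $y_i=1/8+(i-1)\delta$. The curves do not cross, because
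$$D^y\le D^{y,k}\le D^{y+\delta}.$$
The inverse demand of $D^y$ is $\min\{1,y/q\}$, which is 8-Lipschitz in $y\ge1/8$. That of $D^{y,k}$ exceeds it by between 0 and $\delta$. The drift is thus at most $9m\delta\le1$. The choices $m=\min\{S,\lfloor T^{1/4}/2\rfloor\}$ and $m=\lfloor T^{1/4}/2\rfloor$ give the terms $\min\{S^{1/3}T^{2/3},T^{3/4}\}$ and $T^{3/4}$.

*Unrestricted shocks.* Use Lemma EC.7 with $y=1/8$ throughout, and $m=S$ or $m=\lfloor B^{3/4}T^{1/4}\rfloor$. In the second case the drift is at most $m\delta\le B$.

The larger of two lower bounds is at least half their sum, which proves (a).

For (c), draw one uniform $k$ and keep demand $D^{1/8,k}$, constructed with $n=Q$, for the whole horizon. A resetting policy begins each of its $\lfloor T/Q\rfloor$ complete periods with no information about $k$. Lemma EC.7 applies to each period, so some fixed $k$ gives regret at least $\lfloor T/Q\rfloor Q^{2/3}/160$. □
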